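\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Nn}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Superpolynomial Generalization Gap between SGD and Adam\\ on Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam often generalizes worse than SGD, but it has been unclear whether the gap survives tuning or additional data. We show that it can survive both. The inputs are standard Gaussian, the labels are noisy outputs of a small ReLU network, and the learner is a fully connected two-layer ReLU network with all weights trained. At exponential width, plain SGD reaches vanishing test error from polynomially many examples. Under a standard lattice assumption, Adam does no better than the zero predictor from any polynomial number of examples. This holds at every width and batch size, for every stability constant, for all $\beta_1^2\le\beta_2$, and for every polynomially bounded learning-rate schedule. The cause is an unconditional saturation theorem: because Adam normalizes each coordinate, its run at any width can be coupled with a run at polynomial width, for polynomially many steps. SGD, in contrast, lets an exponentially rare group of neurons take over the network.
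\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD)~\cite{rm} and Adam~\cite{adam} are the two standard ways to train a neural network. Adam divides each gradient coordinate by a running estimate of its size. This often speeds up training, and it often leads to a worse test error~\cite{wilson}.

Zhou et al.~\cite{zhou} proposed an explanation. They replaced both algorithms by L\'evy-driven differential equations, compared the times needed to leave a basin, and appealed to the observation that wide basins generalize well. That argument does not bound the test error of either algorithm. Theorems that do bound it use specially structured data and particular hyperparameters~\cite{wilson,zou}, and the gap can disappear when the batch size changes~\cite{tang}. Experiments even suggest that the gap may be an artifact of tuning~\cite{choi}. So the basic question remains: is there an ordinary learning problem that SGD solves and Adam does not, even when Adam is tuned and is given polynomially more data?

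We show that there is, assuming that lattice problems are hard. All results concern the discrete algorithms themselves. There are three contributions.

The first is that Adam cannot use more than polynomial width. For any polynomial training time, a network of arbitrary width behaves like one in which only polynomially many neurons are trained (Theorem~\ref{thm:sat}). This needs no stability of the dynamics and no computational assumption.

The second is that SGD can use exponential width. From polynomially many examples it competes with every two-layer network of moderate norm (Theorem~\ref{thm:sgd}), without weight decay, injected noise or reinitialization.

The third, our main result, combines these into a superpolynomial gap in sample complexity for a teacher--student problem with Gaussian inputs (Theorem~\ref{thm:gap}). To our knowledge it is the first such gap in favor of SGD that holds across widths and tunings of Adam.

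\section{Related Work}

Wilson et al.~\cite{wilson} built a linear problem on which adaptive methods rely on spurious features. Zou et al.~\cite{zou} separated full-batch Adam from gradient descent on a convolutional network with sparse noise patches. Tang et al.~\cite{tang} showed that mini-batch Adam can generalize in that type of model. The flat-minima approach of~\cite{zhou} has been followed by precise results on which minima are selected~\cite{azizian,wangrhee,liwenlyu}. These do not give a sample lower bound for Adam that is uniform over its tuning.

Global convergence of wide two-layer networks was first studied without polynomial rates~\cite{chizat,mei}. The work closest to Theorem~\ref{thm:sgd} is that of Wei et al.~\cite{wei}. They prove a polynomial rate for a regularized flow with smooth neurons, in which a small fraction of neurons is constantly reinitialized. We take from~\cite{chizat,wei} the idea that a tiny mass of well-placed homogeneous neurons grows exponentially. In our proof SGD supplies those neurons itself. We also use the balance between layers from~\cite{du}. Trading width for samples through lucky neurons was studied for sparse parities in~\cite{edelman}.

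Comparisons between widths by Gr\"onwall's inequality lose a factor at least exponential in the training time~\cite{mmm}. Theorem~\ref{thm:sat} avoids this loss by combining Maurey's sampling argument~\cite{barron} with relative entropy. Relative entropy is a familiar tool for particles with independent noises~\cite{lacker}. Here the only noise used is in the labels, and all neurons share it.

The hardness assumption is due to Bruna et al.~\cite{clwe}. The reduction from it to periodic targets and to small ReLU networks follows~\cite{song,lzz}. Those papers exclude polynomial-time learners, which does not cover training at exponential width. Unconditional lower bounds for small-batch gradient methods are difficult even for SGD~\cite{barzilai}.

\section{Training Algorithms on Wide Networks}\label{sec:alg}

Inputs are $x\sim\Nn(0,I_d)$. We append a constant feature and write $z=(x,\kappa)$, where $\kappa=d^{1/4}$. A neuron is $u=(a,v)$ with $a\in\R$ and $v=(w,b)\in\R^{d+1}$. The network of width $M$ is
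\[
f_U(x)=\frac{\alpha}{M}\sum_{k=1}^M\phi(u_k,x),\qquad \phi(u,x)=a\,(v\cdot z)_+,\qquad 1\le\alpha\le\sqrt M .
\]
Thus $\alpha=1$ is the mean-field scaling and $\alpha=\sqrt M$ is the kernel scaling. All weights start as independent $\Nn(0,1)$ variables. We write $f_t$ for the network after $t$ steps, and use $\nabla\phi=((v\cdot z)_+,\,a\one\{v\cdot z>0\}z)$. For a loss $\ell(p,y)$ with derivative $\ell'$ in $p$, the test loss is $L(f)=\E\,\ell(f(x),y)$.

\subsection{SGD and Adam}\label{sec:adam}

Step $t=0,1,\dots$ uses a batch $\mathcal S_t$. The batch sizes are arbitrary and sum to $n$. Up to the common factor $\alpha/M$, the gradient for neuron $k$ is
\[
g_{t,k}=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\ell'(f_t(x_i),y_i)\,\nabla\phi(u_{t,k},x_i).
\]
SGD uses one fresh example per step and sets $u_{t+1,k}=u_{t,k}-\eta g_{t,k}$.

Adam, with bias correction and optional weight decay, performs the coordinatewise update
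\[
\mu_t=\frac{\sum_{j=0}^t\beta_1^{j}g_{t-j}}{\sum_{j=0}^t\beta_1^j},\qquad
\nu_t=\frac{\sum_{j=0}^t\beta_2^{j}g_{t-j}^2}{\sum_{j=0}^t\beta_2^j},\qquad
u_{t+1}=(1-\lambda_t)u_t-\eta_t\,\frac{\mu_t}{\sqrt{\nu_t}+\epsilon}
\]
on each neuron, with $0/0=0$. We allow any $\epsilon\ge0$ and any $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2\le\beta_2$. For a number $\Lambda_0\ge1$, we allow all schedules with
\[
\eta_t\in[0,\Lambda_0/\alpha]^{d+2},\qquad 0\le\lambda_t\le\min(1,\Lambda_0/\alpha).
\]
In particular, the layers and biases may have different learning rates. The scale $1/\alpha$ is the usual one, at which a step changes the output by an amount that stays bounded as the width grows~\cite{yang}. Adam may use the square loss, the Huber loss, or any function of $p-y$ with an efficiently computable derivative. An $\ell_2$ penalty may be added.

\subsection{Local Rules}

The \emph{record} of a run is the list of pairs $(x_i,e_i)$, where $e_i=f_t(x_i)-y_i$ for $i\in\mathcal S_t$.

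\begin{defn}
Let $\Lambda\ge1$. A training rule is \emph{$\Lambda$-local} if $u_{t,k}=F_t(u_{0,k};\text{record before step }t)$ for measurable maps $F_t$ that do not depend on $k$ and satisfy $|F_t(u;\cdot)-u|\le(\Lambda/\alpha)(1+|u|)$.
\end{defn}

Adam is local. Each neuron can recompute its gradients from its initial value and the record. Let $p_j$ and $p_j'$ be the weights of lag $j$ in $\mu_t$ and $\nu_t$. Then $p_j^2\le\beta_1^{2j}\le\beta_2^j\le np_j'$, so Cauchy--Schwarz gives $|\mu_t|\le n\sqrt{\nu_t}$ in every coordinate. Summing the steps shows that Adam is $\Lambda$-local with
\begin{equation}\label{eq:local}
\Lambda=\Lambda_0n^2\sqrt{d+2}.
\end{equation}
SGD has no comparable bound, because its step is proportional to the current size of the neuron.

\section{Analysis of Sample Complexity}\label{sec:main}

Let $\tri$ be the triangle wave of period $1$ that interpolates linearly between the values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. Put $d_0=\lfloor d^{1/200}\rfloor$. For a unit vector $\theta\in\R^d$, the data are
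\begin{equation}\label{eq:teacher}
y=f_\theta(x)+\xi,\qquad f_\theta(x)=\tri(\sqrt{d_0}\,\theta\cdot x)\,\one\{|\theta\cdot x|\le\sqrt{d_0}\},
\end{equation}
with independent $\xi\sim\Nn(0,1)$. The teacher $f_\theta$ is a two-layer ReLU network with $4d_0+2$ neurons. The test error is $\err(f)=\E_x|f(x)-f_\theta(x)|$. The zero predictor has error $\frac12+o(1)$.

The lower bound uses the hardness of continuous learning with errors.

\begin{assum}\label{as:clwe}
Fix any $c>0$. Draw $\theta_0$ uniformly from the unit sphere of $\R^{d_0}$. Consider independent samples $(g,\zeta)$ with $g\sim\Nn(0,I_{d_0})$ and $\zeta=\sqrt{d_0}\,\theta_0\cdot g+e \bmod 1$, where $e\sim\Nn(0,d_0^{-2c})$. Every family of circuits of size $\poly(d_0)$ has advantage $o(1)$ in distinguishing these from samples in which $\zeta$ is uniform and independent of $g$.
\end{assum}

Bruna et al.~\cite{clwe} give a polynomial-time quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors. For Boolean circuits, our lower bound applies to implementations that compute each neuron's update from arguments and hyperparameters with $\poly(d)$ bits. If the assumption is read for circuits with real arithmetic, the same proof applies to Adam in exact arithmetic.

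\begin{thm}[Generalization gap]\label{thm:gap}
Consider the problem~\eqref{eq:teacher} as $d\to\infty$.

(1) Run SGD with the Huber loss, $\alpha=1$, any width $M\ge d^{103d}$, $\eta=d^{-50}$ and $n=d^{58}$. Then, for every $\theta$,
\[
\E\,\err(f_n)=O(d^{-1/100}).
\]

(2) Suppose Assumption~\ref{as:clwe} holds, and let $\theta$ be uniform on the sphere. For each $d$, choose any width $M$, any scale $\alpha\in[1,\sqrt M]$ and any setting of Adam from Section~\ref{sec:adam}, with $n,\Lambda_0\le\poly(d)$. Train on fresh examples. Then, for every fixed $\delta>0$,
\[
\Pp\Big(\min_t\err(f_t)\le\tfrac12-\delta\Big)\longrightarrow0 .
\]
The same holds for every efficiently computable $\poly(d)$-local rule. It also holds if examples are reused in an order independent of the run, provided that each use adds fresh $\Nn(0,\sigma^2)$ noise to the label, with $1/\poly(d)\le\sigma\le1$. In that case $n$ counts all uses.
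\end{thm}

The proof is in Appendix~\ref{app:gap}. The polynomials in part (2) are arbitrary, and the minimum over $t$ grants Adam ideal early stopping. The next two subsections explain the two parts.

\subsection{Preference of SGD for Rare Useful Neurons}

Part (1) follows from a guarantee that makes no assumption on how the label depends on the input.

\begin{assum}\label{as:loss}
The loss is nonnegative and convex in $p$. Its derivative $\ell'$ is $1$-Lipschitz in $p$ and satisfies $|\ell'|\le1$. Also $\E\,\ell(0,y)^2\le2$.
\end{assum}

This covers the logistic loss, and the Huber loss when $\E y^2\le2$. Let $\mathcal G_q$ be the class of finite sums $\sum_jc_j(\theta_j\cdot x+b_j)_+$ with $|\theta_j|=1$, $|b_j|\le q$ and $\sum_j|c_j|\le q$.

\begin{thm}\label{thm:sgd}
Under Assumption~\ref{as:loss}, SGD with the parameters of Theorem~\ref{thm:gap}(1) satisfies, for all large $d$ and an absolute constant $C$,
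\[
\E L(f_n)\le\inf_{f\in\mathcal G_q}L(f)+Cq^{-2},\qquad q=d^{1/100}.
\]
\end{thm}

The proof is in Appendix~\ref{app:sgd}. A very wide network contains dormant neurons, whose biases are so negative that no example has activated them. Training has not moved them, so their directions remain available. Suppose the residual correlates with some feature $(\theta\cdot x+b)_+$. A few dormant neurons near the direction $\theta$ fire on exactly those upcoming examples that raise their bias, and they wake up close to that feature. They then grow exponentially for as long as the residual stays put. The weight norm is polynomially bounded, so such a correlation can be present only rarely.

\subsection{Saturation of Adam and the Resulting Gap}

For $m\le M$, define the \emph{reduced run} of a local rule as follows. Choose a uniformly random set $I$ of $m$ neurons. Predict with
\[
\hat f_t=f_0+\frac\alpha m\sum_{k\in I}\big(\phi(\hat u_{t,k},\cdot)-\phi(u_{0,k},\cdot)\big),
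\]
where $\hat u_{t,k}$ is obtained by applying $F_t$ to $u_{0,k}$ and to the record of these predictions.

\begin{thm}[Width saturation]\label{thm:sat}
Let $0<\delta,\sigma\le1$. Let $(x_i,y_i^\circ)_{i\le n}$ be any sequence that is independent of the initialization and has each $x_i\sim\Nn(0,I_d)$. Repetitions are allowed. Let $y_i=y_i^\circ+\sigma\xi_i$ with fresh independent standard Gaussians $\xi_i$. There is an absolute constant $C$ such that, for every $\Lambda$-local rule and all
\[
M\ge m\ge \frac{Cn\Lambda^4d^3}{\sigma^2\delta^3},
\]
the full and reduced runs can be coupled so that
\[
\Pp\Big(\max_t\|f_t-\hat f_t\|_{L^2}\le\delta\Big)\ge1-\delta .
\]
For $\alpha=1$ this also holds when $\hat f_t$ is an ordinary network of width $m$ trained by the same rule.
\end{thm}

The proof is in Appendix~\ref{app:sat}. Under Adam no neuron can move much faster than the learning rate. The output is therefore an average of terms of polynomial size, and a sample of neurons estimates it well. Label noise hides the sampling error, so it does not matter whether the dynamics amplify perturbations. As in~\cite{zhou}, the gap comes from coordinatewise normalization. Its effect here is to stop rare neurons from gaining influence.

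\step{Discussion on other optimizers.} SignSGD, Lion and diagonal AdaGrad move each coordinate by at most the learning rate. They are local rules, so Theorem~\ref{thm:gap}(2) covers them.

\step{Discussion on the hypotheses.} Some cap on Adam's learning rate is necessary. With $\beta_1=0$, $\eta_t=\eta\epsilon$ and $\epsilon\to\infty$, Adam becomes SGD~\cite{choi}. Theorem~\ref{thm:gap} shows that this imitation needs a superpolynomial learning rate. Superpolynomial width is also necessary for SGD under Assumption~\ref{as:clwe}, since the distinguisher in Appendix~\ref{app:gap} can run any polynomial-time learner. The value $\kappa=d^{1/4}$ is a choice made for the proof of Theorem~\ref{thm:sgd}. No exponent has been optimized.

\section{Conclusion}

Adam gains nothing from width beyond a polynomial in the dimension, the training time and the learning rate. SGD can turn further width into accuracy. If lattice problems are hard, this gives a superpolynomial generalization gap on a Gaussian teacher--student problem. The result is asymptotic and concerns very wide two-layer networks. We do not claim that this mechanism accounts for the gaps measured at practical sizes. An unconditional lower bound, deeper networks, and repeated passes without fresh noise remain open.

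\section*{Broader Impacts}
This work is theoretical. It suggests that conclusions about very wide networks should not be carried from one optimizer to another without checking them.

\appendix

\section{Structure of the Appendix}
Appendix~\ref{app:not} fixes notation and states four lemmas about SGD. Appendix~\ref{app:main} proves Theorems~\ref{thm:gap}--\ref{thm:sat}. Appendix~\ref{app:lem} proves the lemmas.

\section{Notations and Auxiliary Lemmas}\label{app:not}

\subsection{Notations}
Throughout, $d$ is large. In the analysis of SGD, the symbols $c$, $C$ and $\lesssim$ involve only absolute constants. There we have $\alpha=1$, $\eta=d^{-50}$ and $n=d^{58}$, and we put
\[
q=d^{1/100},\quad\gamma=q^{-3},\quad T=\eta n=d^8,\quad\tau=d^2,\quad W=\tau/\eta,\quad N=\lceil d^{3/4}\rceil,\quad\varrho=d^{-3/2}.
\]

For $v=(w,b)$ let $|v|_*^2=\E(v\cdot z)^2=|w|^2+\kappa^2b^2$, so that $|v|\le|v|_*\le\kappa|v|$. Collections of neurons carry the inner product $\langle U,U'\rangle=\frac1M\sum_ku_k\cdot u_k'$ and the norm $\|U\|$. Functions of $(x,y)$ carry the $L^2$ inner product of the data law and the norm $\|\cdot\|_2$. Set
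\[
J_U\Delta=\frac1M\sum_k\nabla\phi(u_k,\cdot)\cdot\Delta_k,\qquad D(U)=\frac1M\sum_k(a_k^2-|v_k|^2)_+ .
\]
Direct computation gives $u\cdot\nabla\phi=2\phi$, $|\nabla\phi|\le|u||z|$ and $\|J_U\Delta\|_2\le\kappa\|U\|\|\Delta\|$.

Let $\F_t$ be generated by $U_0$ and the examples before $(x_t,y_t)$, and write $\E_t=\E[\,\cdot\mid\F_t]$. The residual is $R_t(x,y)=-\ell'(f_t(x),y)\in[-1,1]$, and $r_t=R_t(x_t,y_t)$. Every neuron obeys
\begin{equation}\label{eq:neuron}
a_{t+1}=a_t+\eta r_t(v_t\cdot z_t)_+,\qquad v_{t+1}=v_t+\eta r_ta_t\one\{v_t\cdot z_t>0\}z_t .
\end{equation}

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:taylor}
(1) Let $\rho=((v+\delta)\cdot z)_+-(v\cdot z)_+-\one\{v\cdot z>0\}\,\delta\cdot z$. Then $\rho\ge0$ and $\E\rho\le\min(|\delta|_*,\,2|\delta|_*^2/|v|_*)$.

(2) $\E_x|f_{U+\Delta}-f_U-J_U\Delta|\le3\kappa^2\|\Delta\|^2+\kappa\sqrt{D(U)}\,\|\Delta\|$.
\end{lem}

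\begin{lem}\label{lem:global}
For all $t\le n$, $\E\|U_t\|^4\lesssim T^2$. If $s$ is uniform on $\{0,\dots,n-2W-1\}$ and independent of the run, then
\[
\E L(f_n)\le\E L(f_s)+Cd^{-4},\qquad\E\langle R_s,f_s\rangle\ge-Cd^{-7},\qquad\E\max_{s\le t\le s+2W}\|R_t-R_s\|_2^2\lesssim d^{-7/2}.
\]
\end{lem}

For the next two lemmas, fix a time $s<n-2W$, a unit vector $\theta$ and a number $|b^*|\le q$, all deterministic. Put $v^*=(\theta,b^*/\kappa)$ and $\Phi_s(v)=\langle R_s,(v\cdot z)_+\rangle$. Define the events
\[
\mathcal A_s=\{\Phi_s(v^*)\ge\gamma\},\quad\mathcal B_s=\Big\{\max_{s\le t\le s+2W}\|R_t-R_s\|_2\le\varrho\Big\},\quad\mathcal C=\Big\{\max_{t<n}|x_t|^2\le2d\Big\}.
\]
Call a neuron \emph{ready} if at time $s+N$ it satisfies
\[
a\ge\tfrac12,\qquad0<|v|\le a,\qquad\eta a/|v|\le\bar h:=q^6d^{-5/4},\qquad\Phi_s(v)\ge0.8\gamma|v| .
\]
Readiness is $\F_{s+N}$-measurable.

\begin{lem}\label{lem:wake}
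Let $\pi_0=d^{-102d}$. The probability that $\mathcal A_s\cap\mathcal B_s$ occurs and fewer than $\pi_0M$ neurons are ready is $O(q^{-4})$.
\end{lem}

\begin{lem}\label{lem:grow}
For each neuron $k$ there is an event $\mathcal H_k$ with the following properties whenever $k$ is ready. First, $\Pp(\mathcal H_k^c\mid\F_{s+N})\lesssim q^{-4}$. Second, $|u_{s+N+W,k}|\ge e^{\gamma\tau/4}$ on $\mathcal H_k\cap\mathcal B_s\cap\mathcal C$.
\end{lem}

\section{Proof of Results in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
We use Theorems~\ref{thm:sgd} and~\ref{thm:sat}, whose proofs follow.

\step{Step 1: SGD.} As a function of $\theta\cdot x$, the teacher is continuous, piecewise linear and compactly supported. Its kinks lie in $[-\sqrt{d_0},\sqrt{d_0}]$, and its changes of slope have total size at most $40d_0^{3/2}\le q$. Hence $f_\theta\in\mathcal G_q$.

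The Huber loss is $H(p-y)$, where $H(e)=e^2/2$ for $|e|\le1$ and $H(e)=|e|-\frac12$ otherwise. It satisfies Assumption~\ref{as:loss}, since $\E y^2\le2$. We have $L(f)-L(f_\theta)=\E_x\chi(f-f_\theta)$ with $\chi(e)=\E[H(e-\xi)-H(\xi)]$. The function $\chi$ is even, $\chi(0)=0$, and $\chi''(e)=\Pp(|\xi-e|\le1)>0$. Jensen's inequality and Theorem~\ref{thm:sgd} give $\chi(\E\err(f_n))\le Cq^{-2}$. This proves part (1).

\step{Step 2: reducing the width.} By~\eqref{eq:local} it suffices to treat local rules. Suppose that for some $\delta>0$ and infinitely many $d$, the probability in part (2) is at least $\delta$. Apply Theorem~\ref{thm:sat} with accuracy $\delta/4$, conditionally on $\theta$. For fresh examples take $y_i^\circ=f_\theta(x_i)$ and $\sigma=1$. For reused examples let $y_i^\circ$ be the stored label. We obtain a reduced run with $m\le\poly(d)$ and
\begin{equation}\label{eq:success}
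\Pp\big(\min_t\err(\hat f_t)\le\tfrac12-\tfrac34\delta\big)\ge\tfrac34\delta .
\end{equation}
If $M$ is below the threshold of Theorem~\ref{thm:sat}, we take $m=M$.

\step{Step 3: a distinguisher.} Take samples $(g,\zeta)$ from Assumption~\ref{as:clwe}. Pad each $g$ with $d-d_0$ independent Gaussians and apply one common uniformly random rotation. Call the result $x$. Perform the reduced run with training labels $\tri(\zeta)+\xi$, where $\xi\sim\Nn(0,1)$, adding the fresh noise if examples are reused.

Keep $d$ further samples for testing, and draw independent standard Gaussians $\xi_i'$ for them. Accept if, for some $t$,
\[
\frac1d\sum_{i\text{ in the test set}}\big|\operatorname{clip}_{[-1,1]}\big(\hat f_t(x_i)+\xi_i'/d\big)-\tri(\zeta_i)\big|\le\frac12-\frac\delta2 .
\]
By Hoeffding's inequality, with probability $1-o(1)$ all these averages are within $o(1)$ of their means given the trained networks and the hidden direction.

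If $\zeta$ is uniform, then $\tri(\zeta)$ is uniform on $[-1,1]$ and independent of $x$. Every mean is at least $\frac12$, so the test accepts with probability $o(1)$.

In the other case, $\theta_0\cdot g=\theta\cdot x$ for a uniform unit vector $\theta\in\R^d$. Choose the constant $c$ in Assumption~\ref{as:clwe} large. Then, with probability $1-o(1)$, all samples satisfy $|\theta\cdot x|\le\sqrt{d_0}$ and $|\tri(\zeta)-f_\theta(x)|\le1/(nd)$. Because of the noise $\xi$, the training data are within total variation $o(1)$ of data from~\eqref{eq:teacher}. Clipping does not increase the distance to $f_\theta$. By~\eqref{eq:success}, the test accepts with probability at least $\frac34\delta-o(1)$.

\step{Step 4: efficiency.} The only expensive quantity is $f^{\rm rest}=\frac\alpha M\sum_{k\notin I}\phi(u_{0,k},\cdot)$. Let $m'$ be a large polynomial in $d$. If $M-m\le m'$, compute $f^{\rm rest}$ directly. Otherwise replace it by a sum of $m'$ fresh neurons with coefficient $\frac\alpha M\sqrt{(M-m)/m'}$.

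To bound the effect, condition on the samples and on the neurons in $I$. The values of either sum at the $n+d$ inputs form a sum of independent centered vectors. The two sums have the same covariance. Each value enters the test only after adding an independent Gaussian of standard deviation at least $\sigma_0=\min(\sigma,1/d)$. So the acceptance probability is a function of this vector whose third derivatives in unit directions are $O(\sigma_0^{-3})$.

Replace the summands one at a time by Gaussian vectors of equal covariance, as in Lindeberg's method. For either sum, the acceptance probability changes by at most $C\sigma_0^{-3}\sum\E|\text{summand}|^3$. Since $\alpha\le\sqrt M$, the mean of this bound is at most $\poly(d)/\sqrt{m'}$, with a numerator independent of $m'$. This is $o(1)$ for a suitable $m'$.

The test now has polynomial size, with the hyperparameters built in. In the Boolean model, the rule reads rounded values of $u_{0,k}$, $x_i$ and $e_i$. Their coordinates have polynomially bounded densities. Computing them with polynomially many extra bits therefore gives the same rounded values with probability $1-o(1)$. As $d\le\poly(d_0)$, this contradicts Assumption~\ref{as:clwe}.\qed

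\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\step{Step 1: one feature.} Fix $s$, $\theta$ and $b^*$. By Lemma~\ref{lem:grow} and Markov's inequality given $\F_{s+N}$, the event $\mathcal H_k$ holds for at least half of the ready neurons, except with probability $O(q^{-4})$. Also $\Pp(\mathcal C^c)\le ne^{-cd}$. Together with Lemma~\ref{lem:wake}, this shows that on $\mathcal A_s\cap\mathcal B_s$, outside an event of probability $O(q^{-4})$,
\[
\|U_{s+N+W}\|^2\ge\tfrac12\pi_0e^{\gamma\tau/2}\ge e^d .
\]
The last inequality uses $\gamma\tau=d^{1.97}$. By Lemma~\ref{lem:global}, a norm this large has probability $O(Te^{-d})$. Hence $\Pp(\mathcal A_s\cap\mathcal B_s)\lesssim q^{-4}$.

The same bound holds with $\{\Phi_s(v^*)\le-\gamma\}$ in place of $\mathcal A_s$. Indeed, replacing every $a$ by $-a$ and $\ell(p,y)$ by $\ell(-p,y)$ preserves the setting and changes the sign of $R_t$.

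Now let $s$ be uniform as in Lemma~\ref{lem:global}. That lemma gives $\Pp(\mathcal B_s^c)\lesssim d^{-1/2}$. Since $|\Phi_s(v^*)|\le2q$,
\begin{equation}\label{eq:feature}
\E\big|\langle R_s,(\theta\cdot x+b^*)_+\rangle\big|\le\gamma+2q\cdot O(q^{-4})\lesssim q^{-3}.
\end{equation}

\step{Step 2: convexity.} Fix $f\in\mathcal G_q$. Summing~\eqref{eq:feature} over its features gives $\E\langle R_s,f\rangle\lesssim q^{-2}$. Convexity gives $L(f_s)-L(f)\le\langle R_s,f\rangle-\langle R_s,f_s\rangle$. Taking expectations and using Lemma~\ref{lem:global}, we get $\E L(f_n)\le L(f)+Cq^{-2}$.\qed

\subsection{Proof of Theorem~\ref{thm:sat}}\label{app:sat}

\step{Step 1: sampling.} Given a record, put
\[
\psi_{t,k}(x)=\alpha\big(\phi(F_t(u_{0,k};\text{record}),x)-\phi(u_{0,k},x)\big).
\]
On the segment from $u_{0,k}$ to its image we have $|u|\le2\Lambda(1+|u_{0,k}|)$. Since $|\nabla\phi|\le|u||z|$,
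\begin{equation}\label{eq:psi}
|\psi_{t,k}(x)|\le2\Lambda^2(1+|u_{0,k}|)^2|z|
\end{equation}
for every record. The full run predicts with $f_0+\frac1M\sum_k\psi_{t,k}$ and the reduced run with $f_0+\frac1m\sum_{k\in I}\psi_{t,k}$, each on its own record.

Let $\tilde f_t$ be the second expression evaluated on the record of the \emph{full} run. The set $I$ is independent of that run. The variance bound for sampling without replacement and~\eqref{eq:psi} give
\begin{equation}\label{eq:var}
\E(f_t(x)-\tilde f_t(x))^2\le V/m,\qquad V=C'\Lambda^4d^3,
\end{equation}
with $C'$ absolute. This holds both for $x=x_i$ and for an independent Gaussian $x$. By Markov's inequality,
\[
\Pp\big(\max_t\|f_t-\tilde f_t\|_2>\delta\big)\le\frac{(n+1)V}{m\delta^2}\le\frac\delta2 .
\]

\step{Step 2: coupling the records.} Condition on $U_0$, $I$ and all $(x_i,y_i^\circ)$. In either run, given the earlier errors, $e_i$ is Gaussian with variance $\sigma^2$ and mean equal to the prediction minus $y_i^\circ$. Let $P$ and $\hat P$ be the conditional laws of the full and reduced records. The chain rule for relative entropy and~\eqref{eq:var} give
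\[
\E\,\mathrm{KL}(P\,\|\,\hat P)=\frac1{2\sigma^2}\sum_t\sum_{i\in\mathcal S_t}\E\big(f_t(x_i)-\tilde f_t(x_i)\big)^2\le\frac{nV}{2\sigma^2m}.
\]
By Pinsker's and Jensen's inequalities, a maximal coupling makes the records equal except with probability $\sqrt{nV/(4\sigma^2m)}\le\delta/2$. When they are equal, $\hat f_t=\tilde f_t$ for all $t$. This proves the first claim.

For $\alpha=1$, repeat the argument with $\psi_{t,k}=\phi(F_t(u_{0,k};\text{record}),\cdot)$ and without the term $f_0$. The bound~\eqref{eq:psi} still holds, and the reduced run is an ordinary run of width $m$.\qed

\section{Proofs of Auxiliary Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:taylor}}
(1) We have $0\le\rho\le|\delta\cdot z|$, which gives the first bound. It also gives the second when $|\delta|_*\ge|v|_*/2$.

Otherwise, note that $\E\rho$ is the first-order Taylor remainder of $v\mapsto\E(v\cdot z)_+$. Use the coordinates $(w,\kappa b)$, in which $|\cdot|_*$ is Euclidean. Let $\varphi$ be the standard normal density and, for $w\ne0$, let $t=\kappa b/|w|$. The Hessian is
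\[
\frac{\varphi(t)}{|w|}(ee^\top+\Pi),\qquad e=(-tw/|w|,\,1),
\]
where $\Pi$ projects onto $\{(w',0):w'\perp w\}$. Its norm is $\varphi(t)(1+t^2)^{3/2}/|v|_*\le1/|v|_*$. So the Hessian has norm at most $2/|v|_*$ along the segment from $v$ to $v+\delta$, which proves the bound. Segments that meet $\{w=0\}$ follow by continuity.

(2) For one neuron with increment $\delta=(\delta_a,\delta_v)$, the remainder is
\[
\delta_a\big[((v+\delta_v)\cdot z)_+-(v\cdot z)_+\big]+a\rho .
\]
Use $|a|\le|v|+\sqrt{(a^2-|v|^2)_+}$ and both bounds from (1). The mean absolute remainder is at most $\kappa|\delta|^2+2\kappa^2|\delta|^2+\kappa\sqrt{(a^2-|v|^2)_+}\,|\delta|$. Average over neurons and apply Cauchy--Schwarz.\qed

\subsection{Proof of Lemma~\ref{lem:global}}
Write $\Delta_t=U_{t+1}-U_t$, $G_t=\E_t\Delta_t/\eta$ and $L_t=L(f_t)$. Then $\langle G_t,\Delta\rangle=\langle R_t,J_{U_t}\Delta\rangle$ for every $\Delta$, and $\|\Delta_t\|\le\eta|z_t|\|U_t\|$.

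\step{Step 1: the norm.} Convexity and nonnegativity of $\ell$ give $r_tf_t(x_t)\le\ell(0,y_t)$. Hence
\begin{equation}\label{eq:norm}
\|U_{t+1}\|^2=\|U_t\|^2+4\eta r_tf_t(x_t)+\|\Delta_t\|^2\le(1+\eta^2|z_t|^2)\|U_t\|^2+4\eta\ell(0,y_t).
\end{equation}
So $A_t=(\E\|U_t\|^4)^{1/2}$ satisfies $A_{t+1}\le(1+Cd\eta^2)A_t+6\eta$. Since $A_0\lesssim d$ and $d\eta^2n\le1$, we get $A_t\lesssim T$. It follows that
\[
\E\|\Delta_t\|^2\lesssim d\eta^2T,\qquad\E\|U_t\|^2\|\Delta_t\|^2\lesssim d\eta^2T^2 .
\]
Summing the identity in~\eqref{eq:norm} over $t<n-2W$ gives $4\eta\sum_t\E\langle R_t,f_t\rangle\ge-(d+2)-Cd\eta T^2$. Therefore $\E\langle R_s,f_s\rangle\ge-Cd/T$.

\step{Step 2: balance.} By~\eqref{eq:neuron}, the terms of first order in $\eta$ cancel in $a^2-|v|^2$. This quantity increases by at most $\eta^2(v_t\cdot z_t)^2$ in one step. Also $\E D(U_0)\le e^{-cd}$. Hence $\E D(U_t)\lesssim\kappa^2\eta T^2$.

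\step{Step 3: descent.} The loss is $1$-Lipschitz and $1$-smooth. Compare $f_{t+1}$ with $f_t+J_{U_t}\Delta_t$ by Lemma~\ref{lem:taylor}, and expand the loss of the latter around $f_t$. This gives $L_{t+1}\le L_t-\langle G_t,\Delta_t\rangle+E_t$, where
\[
E_t=\tfrac12\kappa^2\|U_t\|^2\|\Delta_t\|^2+3\kappa^2\|\Delta_t\|^2+\kappa\sqrt{D(U_t)}\,\|\Delta_t\| .
\]
By Steps 1 and 2, $\sum_{t<n}\E E_t\lesssim d^{3/2}\eta T^3+d\eta^{1/2}T^{5/2}\lesssim d^{-4}$. Since $|\langle G_t,\Delta_t\rangle|\le\kappa\|U_t\|\|\Delta_t\|$, the martingale $\sum_{j<t}\langle G_j,\Delta_j-\eta G_j\rangle$ has variance $O(d^{3/2}\eta T^3)=O(d^{-24})$.

We have $\E L_0\lesssim1$, because $\E f_0(x)^2\le2d/M$. Summing the descent inequality, and using Doob's inequality for the third bound, we obtain
\begin{equation}\label{eq:descent}
\E L_n\le\E L_s+Cd^{-4},\qquad\eta\sum_{t<n}\E\|G_t\|^2\lesssim1,\qquad\E\max_{j\le t\le n}(L_t-L_j)\lesssim d^{-4}.
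\end{equation}

\step{Step 4: the residual moves slowly.} Since $s$ is uniform, \eqref{eq:descent} gives $\E\|G_{s+j}\|^2\lesssim1/T$ for $0\le j<2W$. Let $Q=\max_{s\le t\le s+2W}\|U_t-U_s\|$. Split the increments into drift and martingale parts and apply Doob's inequality:
\[
\E Q^2\lesssim\tau^2/T+d\eta T\tau\lesssim d^{-4}.
\]
Every convex $1$-smooth function satisfies $\frac12(\ell'(p')-\ell'(p))^2\le\ell(p')-\ell(p)-\ell'(p)(p'-p)$. With Lemma~\ref{lem:taylor}, this gives for $s\le t\le s+2W$
\begin{align*}
\tfrac12\|R_t-R_s\|_2^2&\le L_t-L_s+\langle R_s,f_t-f_s\rangle\\
&\le L_t-L_s+\|G_s\|Q+3\kappa^2Q^2+\kappa\sqrt{D(U_s)}\,Q .
\end{align*}
Take the maximum over $t$ and then expectations. The largest of the resulting bounds is $\kappa^2\E Q^2\lesssim d^{-7/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:wake}}
We construct, from the realized run, a small ball of initial values that all lead to ready neurons. The ball may depend on the run because Step 1 covers all such balls at once.

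\step{Step 1: every small ball is populated.} Partition $\R^{d+2}$ into cubes of side $\eta^2/d=d^{-101}$. A cube that meets the ball $\{|u|\le2\}$ has Gaussian measure at least $2\pi_0$. In particular there are at most $1/\pi_0$ such cubes. By Chernoff's bound, all of them contain at least $\pi_0M$ initial neurons, except with probability $\pi_0^{-1}e^{-\pi_0M/4}\le e^{-d}$. The same then holds for every ball of radius $\eta^2$ whose center has norm at most $2$.

\step{Step 2: typical examples.} Let $\mathcal I=\{s,\dots,s+N-1\}$. For $i\in\mathcal I$, let $\varepsilon_i=1$ if $r_i>0$ and $\varepsilon_i=-1$ otherwise. Write $r_i^+=\max(r_i,0)$, and put
\[
Y_i=\varepsilon_ix_i-\E_i[\varepsilon_ix_i],\qquad S_j=\sum_{s\le i<j}Y_i,\qquad K_j=\sum_{s\le i<j}r_i^+x_i .
\]
The vectors $\E_i[\varepsilon_ix_i]$ and $\E_i[r_i^+x_i]$ have norm at most $1$. Outside an event of probability $O(q^{-4})$, all of the following hold.
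\begin{itemize}
\item[(a)] $0.9d\le|x_j|^2\le1.1d$ and $|\theta\cdot x_j|\le q$ for all $j<s+N$.
\item[(b)] $|S_j|,|K_j|\le2q^2\sqrt{Nd}$ for $s\le j\le s+N$.
\item[(c)] $|S_j\cdot x_j|,|K_j\cdot x_j|\le2q^3\sqrt{Nd}$ for $j\in\mathcal I$.
\item[(d)] $|\sum_{i\in\mathcal I,\,i>j}Y_i\cdot x_j|\le2q\sqrt{Nd}$ for all $j<s+N$.
\item[(e)] $\sum_{i\in\mathcal I}r_i^+\ge\sum_{i\in\mathcal I}\E_ir_i^+-q\sqrt N$.
\end{itemize}
Item (a) is Gaussian concentration, (b) is Doob's inequality, and (e) is Azuma's inequality. Item (c) follows from (b), because $x_j$ is independent of $S_j$ and $K_j$. For (d), condition on $\F_{j+1}$. The summands are then martingale differences that are conditionally sub-Gaussian with parameter $C|x_j|$. The union bounds over $j$ cost $O(ne^{-cq^2})$.

From now on assume (a)--(e) and $\mathcal A_s\cap\mathcal B_s$. We have
\[
\gamma\le\Phi_s(v^*)\le2q\,\E_{x,y}R_s^++\E_x(\theta\cdot x-q)_+ ,
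\]
so $\E_{x,y}R_s^+\ge q^{-4}/3$. By $\mathcal B_s$ and (e), the sum $\Sigma=\sum_{i\in\mathcal I}r_i^+$ lies in $[Nq^{-4}/4,\,N]$.

\step{Step 3: the ball.} Define
\[
h=\frac{b^*+3q}{\kappa^2\Sigma},\qquad p=\frac{10q}{d}S_{s+N},\qquad v^\circ=(\theta+p,\,-3q/\kappa).
\]
Then $d^{-5/4}\le h\le16q^5d^{-5/4}$. Since $\sqrt{N/d}\lesssim q^{-12}$, items (a)--(d) give
\begin{equation}\label{eq:small}
\begin{gathered}
|p|+h\max_j|K_j|=o(\gamma),\qquad|p\cdot x_j|=o(1)\quad(j<s),\\
\varepsilon_j\,p\cdot x_j\ge9q-o(1)\quad\text{and}\quad h|K_j\cdot x_j|=o(1)\qquad(j\in\mathcal I).
\end{gathered}
\end{equation}
The point $(1,(\eta/h)v^\circ)$ has norm at most $2$. Consider any neuron initialized within $\eta^2$ of it, and put $\tilde v_j=(h/\eta)v_j$. Then $|\tilde v_0-v^\circ|\le\eta$. For $j<s$ we have $\tilde v_0\cdot z_j\le q-3q+o(1)<0$. So the neuron does not move before time $s$.

\step{Step 4: waking up.} We show by induction on $j\in\{s,\dots,s+N\}$ that
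\begin{equation}\label{eq:ind}
|a_j-1|\le\eta,\qquad\Big|\tilde v_j-v^\circ-h\sum_{s\le i<j}r_i^+z_i\Big|\le(j-s+1)\eta .
\end{equation}
Suppose this holds up to some $j\in\mathcal I$. Then $|\tilde v_i|\le2$ for $i\le j$, and
\[
\tilde v_j\cdot z_j=p\cdot x_j+\theta\cdot x_j+\Big(-3q+h\kappa^2\sum_{s\le i<j}r_i^+\Big)+o(1).
\]
The bracket lies in $[-3q,q]$. By (a) and~\eqref{eq:small}, $\tilde v_j\cdot z_j$ has the sign $\varepsilon_j$. So the neuron fires exactly when $r_j>0$, and $\tilde v_{j+1}=\tilde v_j+ha_jr_j^+z_j$.

The new error in $\tilde v$ is at most $h\eta|z_j|\le\eta$. Each step changes $a$ by at most $2(\eta^2/h)|z_i|\le\eta^2d^2$, so $|a_{j+1}-1|\le\eta^2+N\eta^2d^2\le\eta$. This proves~\eqref{eq:ind}.

At $j=s+N$ the bracket equals $b^*$, by the choice of $h$. Hence $|\tilde v-v^*|_*=o(\gamma)$. The function $\Phi_s$ is $1$-Lipschitz for $|\cdot|_*$, so $\Phi_s(\tilde v)\ge(1-o(1))\gamma$, while $|\tilde v|=1+o(1)$. Finally $\eta a/|v|=ha/|\tilde v|\le\bar h$ and $|v|\le2\eta/h\le a$. The neuron is ready, and Step 1 provides $\pi_0M$ such neurons.\qed

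\subsection{Proof of Lemma~\ref{lem:grow}}
Put $t_0=s+N$, and condition on $\F_{t_0}$ with neuron $k$ ready. Let $\tilde R_t=R_t\one\{|x|^2\le2d\}$ if $\|R_t-R_s\|_2\le\varrho$, and $\tilde R_t=R_s\one\{|x|^2\le2d\}$ otherwise. This function is $\F_t$-measurable, and $\|\tilde R_t-R_s\|_2\le2\varrho$.

Let $(a_t,v_t)$ be a copy of neuron $k$ that starts at time $t_0$ and follows~\eqref{eq:neuron} with $\tilde R_t(x_t,y_t)$ in place of $r_t$. The copy does not affect the network. It agrees with neuron $k$ up to time $t_0+W$ on $\mathcal B_s\cap\mathcal C$. Dropping the index $t$, write
\[
\omega=\frac v{|v|},\qquad h=\frac{\eta a}{|v|},\qquad g=\tilde R_t(x_t,y_t)\one\{\omega\cdot z_t>0\}z_t,\qquad X=\omega\cdot g,\qquad\Psi=\Phi_s(\omega).
\]
Then $v_{t+1}=|v|(\omega+hg)$ and $a_{t+1}=a+\eta|v|X$.

Let $\Gamma=\E_{x,y}[R_s\one\{\omega\cdot z>0\}z]$. It satisfies $\omega\cdot\Gamma=\Psi$, and $|\Gamma\cdot\delta|\le|\delta|_*$ for all $\delta$. Since $\kappa^4=d$,
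\[
|g|^2\le|g|_*^2\le3d,\qquad\E_tX^2\le\kappa^2,\qquad|\E_tg-\Gamma|\le2\kappa\varrho .
\]

Let $t_*$ be the first time at which $\Psi<\gamma/2$, or $h\notin(0,1/d]$, or $t=t_0+W$. All sums below run over $t_0\le t<t_*$. For such $t$ we have $h|g|=o(\gamma)$, so $v_{t+1}\ne0$. We also have $\E_tX\ge\gamma/2-2\kappa\varrho\ge\gamma/3$.

\step{Step 1: the effective step size.} We have $h_{t+1}=(h+\eta^2X)/|\omega+hg|$ and $|\omega+hg|\ge1+hX$. Thus $|h_{t+1}|\le h-h^2X+2h^3X^2+2\eta^2|X|$. Since $h\kappa^2=o(\gamma)$,
\[
\E_t|h_{t+1}|\le h-\tfrac\gamma4h^2+2\kappa\eta^2 .
\]
Concavity of the logarithm and $h^2/(h+\eta)\ge h-\eta$ then give
\[
\E_t\log(|h_{t+1}|+\eta)\le\log(h+\eta)-\tfrac\gamma4h+3\kappa\eta .
\]
Summing these two inequalities up to $t_*$, and using $\log(1/\eta)\le\tau$, we get
\begin{equation}\label{eq:h}
\E|h_{t_*}|\le2\bar h,\qquad\E\sum h_t^2\lesssim\bar h/\gamma,\qquad\E\sum h_t\lesssim\kappa\tau/\gamma .
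\end{equation}
In particular, $\Pp(h_{t_*}>1/d)\le2d\bar h=2q^{-19}$.

\step{Step 2: the direction stays useful.} Lemma~\ref{lem:taylor}(1), with $|R_s|\le1$ and $|\omega|_*\ge1$, gives $\Phi_s(\omega+hg)\ge\Psi+h\Gamma\cdot g-6dh^2$. Also $\log|\omega+hg|\le hX+\frac32dh^2$. Put $P=\Gamma-\Psi\omega$, which is orthogonal to $\omega$. Using $\log(1+e)\ge e-e^2$ for $|e|\le\frac12$, we obtain
\[
\log\Psi_{t+1}\ge\log\Psi+\frac{h\,P\cdot g}{\Psi}-\frac{Cdh^2}{\gamma^2}.
\]
The middle term has size $O(h\sqrt d/\gamma)$. Its conditional mean is at least $-2h\kappa^2\varrho^2/\gamma$, because
\[
P\cdot\E_tg\ge|P|^2-2\kappa\varrho|P|\ge-\kappa^2\varrho^2 .
\]
By~\eqref{eq:h}, $(d/\gamma^2)\E\sum h_t^2\lesssim q^{-10}$ and $(\kappa^2\varrho^2/\gamma)\E\sum h_t\lesssim q^{-19}$. The martingale part therefore has $L^2$ norm $O(q^{-5})$, and
\[
\E(\log\Psi_{t_0}-\log\Psi_{t_*})_+\lesssim q^{-5}.
\]
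Since $\Psi_{t_0}\ge0.8\gamma$, it follows that $\Pp(\Psi_{t_*}<\gamma/2)\lesssim q^{-5}$.

\step{Step 3: growth.} Put $Z=a+|v|$. Then $Z_{t+1}\ge Z(1+\eta X)>0$, so $\log Z_{t+1}\ge\log Z+\eta X-3d\eta^2$. The stopped martingale $\eta\sum(X-\E_tX)$ stays in $[-\frac15,\frac15]$, except with probability $O(\eta\tau\kappa^2)$. When it does,
\begin{equation}\label{eq:Z}
Z_t\ge\tfrac12Z_j\,e^{\gamma\eta(t-j)/3}\qquad(t_0\le j\le t\le t_*).
\end{equation}

One step increases $|v|^2-a^2$ by at most $3d\eta^2a^2$. This quantity is nonpositive at $t_0$, and $0<a_j\le Z_j\le2Z_{t_*}$ for $j<t_*$. Hence
\[
(|v_{t_*}|-a_{t_*})Z_{t_*}\le12d\eta\tau Z_{t_*}^2<Z_{t_*}^2 ,
\]
which forces $a_{t_*}>0$ and so $h_{t_*}>0$.

Let $\mathcal H_k$ be the complement of the three exceptional events in Steps 1--3. On $\mathcal H_k$ we have $t_*=t_0+W$. By~\eqref{eq:Z}, the copy then has norm at least $Z_{t_*}/\sqrt2\ge e^{\gamma\tau/4}$.\qed

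\end{document}
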